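\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Risk}{\mathcal{R}_{n,m}}

\begin{document}

\title{A Two-Thirds Law for Survival Estimation with Centre-Specific Missing not at Random Censoring Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When censoring indicators are missing not at random according to a known copula, Escobar-Bach and Goudet estimate the conditional survival function by assuming that the missingness probability lies in a fixed \textit{VC} class. We determine how far this assumption can be relaxed when $n$ patients are divided into centres of size $m$, each with its own unknown missingness rate. Let $N=\log n/\log\log n$. For the Marshall--Olkin copula, and all but an arbitrarily small proportion of the values of its parameter, the root-$n$ rate is attainable if and only if $m$ is at least of order $N^{2/3}$. For $\sqrt N\ll m\ll N^{2/3}$, the minimax risk is $n^{-1/2}\exp\{\Theta(N^2/m^3)\}$, although the model is identified up to an error smaller than any power of $1/n$. These rates persist when the copula parameter is unknown, provided that the missingness rates vary between centres. We also locate a second transition with its exact constant: if $m^2\sim2\gamma N$, the minimax risk is $n^{-\min(\gamma,1)/2+o(1)}$. This gives the smallest centre size at which a plug-in Beran estimator behaves as its oracle version.
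\end{abstract}

\section{Introduction}

Survival data are often pooled from many hospitals, physicians or registries, which do not document the status of their patients equally well. The follow-up time may be known for everyone while the censoring indicator is missing at a rate that depends on the centre. If the indicators are missing at random (MAR), the recorded patients remain representative in every centre. If they are missing not at random (MNAR), the correction for selection depends nonlinearly on the missingness rate, and this rate is poorly estimated in a small centre.

The standard estimator of a conditional survival function is due to Beran \cite{Beran}. Escobar-Bach and Goudet \cite{EG} adapt it to MNAR indicators by linking the censoring and missingness indicators through a known copula. They fit the two margins by maximum likelihood over fixed \textit{Vapnik--Chervonenkis} (\textit{VC}) classes, exhibit the rates $n^{-\alpha}$, $\alpha<1/12$, for the conditional probability of an event, and plug the fit into a generalized Beran estimator. In their application, the proportion of missing indicators is 3\% in one centre and 24\% in another. Allowing one rate for each centre of $m$ patients gives a class of dimension $n/m$, which is outside their theory when the centres are small.

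This is an incidental parameter problem in the sense of \cite{NS}. Debiasing methods for general function classes, such as \cite{Gu}, leave a remainder given by the squared stochastic error of the class, which here is of order $1/m$. In panel models, bias corrections remove terms of successive orders in $1/m$ \cite{HN,BJW}, and moment conditions that are exactly or approximately free of the incidental parameters are studied in \cite{Bonhomme,DW}. For average effects, exponentially small identified sets and biases are obtained in \cite{CFHN} and \cite{Beyhum}. Even an exponential bound needs $m$ of order $\log n$ to fall below $n^{-1/2}$, and it does not say whether this size is necessary.\\

Here, we determine the necessary and sufficient size for the common shock copula of Marshall and Olkin \cite{MO}, in its exchangeable form \cite{CA}. It is of order $(\log n/\log\log n)^{2/3}$ for most values of the copula parameter. Just below this size, identification is not the obstacle. The bias can still be made negligible, but every way of doing so inflates the variance, and we find the order of the logarithm of this inflation. A second threshold, of order $(\log n/\log\log n)^{1/2}$, governs the exponent of the rate.

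Several tools come from earlier work. The duality between polynomial approximation and indistinguishable mixtures is classical \cite{LNS,PW}. The lower bound at the second threshold rests on an estimate of Coman and Poletsky \cite{CP} for polynomials on exponential curves, whose short proof we repeat under our assumptions. Our estimating equation uses Poisson summation on $\mathbb Z+\lambda\mathbb Z$, as in sampling on quasicrystals \cite{MM}.\\

The model and the plug-in estimators are presented in Subsection \ref{sec:model}. In Subsection \ref{sec:exponent}, we obtain the minimax exponent and its consequence for the Beran estimator. The main result, on the root-$n$ rate, is in Section \ref{sec:rootn}, and its scope is discussed in Section \ref{sec:discussion}. All proofs are in the supplementary material.

\section{Centre-Specific Missingness}

In this section, we reduce the effect of the unknown missingness rates to a single scalar, and we find the exponent of the best rate at which it can be estimated.

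\subsection{Model and Estimators}\label{sec:model}

There are $n=Jm$ independent patients, divided into $J$ centres of size $m\geq2$. Each has a covariate $X\in\mathbb R^{d_X}$, a survival time $Y$ and a censoring time $Y^c$, the two times being independent given $X$. We set $T=\min(Y,Y^c)$ and $\delta=\mathbf 1_{\{Y\leq Y^c\}}$. The triplets $(T_i,\delta_i,X_i)$ are identically distributed. The conditional distribution functions of $Y$ and $T$ are $F$ and $H$, and
\[
p(t,x):=\PP(\delta=1|T=t,X=x),\qquad \theta:=\PP(\delta=1).
\]
We observe the centre and $(T,X,\xi,\xi\delta)$, where $\xi=1$ if the indicator is recorded and $\xi=0$ otherwise.\\

\noindent{\bf Assumption $(\mathcal C)$.} For a patient of centre $a$,
\[
\PP(\xi=1|T,X)=q_a,\qquad \PP(\delta=1,\xi=1|T,X)=D(p(T,X),q_a),
\]
where $D(v_1,v_2)=\min(v_1,v_2)\max(v_1,v_2)^\lambda$ and $\lambda\in(0,1)$. The function $p$ takes values in $[p_-,p_+]$ and $q_1,\dots,q_J$ are arbitrary numbers in $[q_-,q_+]$, where $0<p_-<p_+<q_-<q_+<1$ are fixed.\\

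Unless stated otherwise, $\lambda$ is known. On the rectangle above, $D(p,q)=pq^\lambda$ is smooth with positive partial derivatives, as required in Theorem 3.1 of \cite{EG}. An event is recorded with probability $q_a^\lambda$, and the limit $\lambda=1$ is the MAR model. In centre $a$, the pairs $(\xi_i,\xi_i\delta_i)$ are i.i.d.\ with mean
\begin{equation}\label{eq:curve}
(q_a,r_a),\qquad r_a=\theta q_a^\lambda .
\end{equation}

Given nonnegative indicators $P_i$ and normalized kernel weights $W_i(x)$ with bandwidth $b$, the generalized Beran estimator of \cite{EG} is
\[
1-\prod_{T_{(i)}\leq t}\left(1-\frac{W_{(i)}(x)}{1-\sum_{j<i}W_{(j)}(x)}\right)^{P_{(i)}}.
\]
We compare an oracle version $\widehat F_n$ with a plug-in version $\check F_n$ based on an estimator $\widehat\theta\in[p_-,p_+]$, in two cases.
\begin{itemize}
\item In the Koziol--Green model \cite{ChengLin}, where $p\equiv\theta$, the oracle uses $P_i=\theta$ and the plug-in uses $P_i=\widehat\theta$. This oracle is the minimum variance choice in Theorem 2.1 of \cite{EG}.
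\item For unrestricted $p$, the oracle uses the inverse probability weights $P_i=\xi_i\delta_i/(J^{-1}\sum_aq_a^\lambda)$, and the plug-in uses $P_i=\widehat\theta\,\xi_i\delta_i/(n^{-1}\sum_j\xi_j\delta_j)$.
\end{itemize}

\begin{lemma}\label{lem:plugin}
Under $(\mathcal C)$, in both cases and for any bandwidth,
\[
\sup_t|\check F_n(t|x)-\widehat F_n(t|x)|=O_\PP\big(|\widehat\theta-\theta|+n^{-1/2}\big).
\]
\end{lemma}

We therefore study the minimax risk
\[
\Risk:=\inf_{\widehat\theta}\ \sup\ \E|\widehat\theta-\theta|,
\]
where the supremum is over the laws of $(T,\delta,X)$ and the rates $q_a$ allowed by $(\mathcal C)$. All our lower bounds are proved in the Koziol--Green model with a fixed law for $(T,X)$. They thus apply to the estimation of $p$ in any class containing the constants. They also apply to
\begin{equation}\label{eq:KG}
F(t|x)=1-(1-H(t|x))^\theta
\end{equation}
when $H(\cdot|x)$ is continuous and $0<H(t|x)<1$.

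\subsection{Asymptotic Properties}\label{sec:exponent}

We need to exclude the values of $\lambda$ that are too close to a fraction with a small denominator. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, fix $\varepsilon\in(0,1)$, and set, for $n\geq3$,
\[
N:=\frac{\log n}{\log\log n},\qquad K_*:=\max\left(\sqrt m,\frac Nm\right).
\]

\noindent{\bf Assumption $(\mathcal D)$.} For $k=1,\dots,m$,
\[
(\mathcal D.1)\quad\langle k\lambda\rangle\geq\frac{\varepsilon}{m^2},\qquad\qquad
(\mathcal D.2)\quad\langle k\lambda\rangle\geq\frac{\varepsilon K_*}{(k+K_*)^2}.
\]

The set $\{\lambda\in(0,1):\langle k\lambda\rangle<t\}$ has measure at most $2t$. Hence, for each $n$ and $m$, $(\mathcal D)$ excludes a set of measure at most $3\varepsilon$. If $\lambda$ is badly approximable, that is, if $\inf_k k\langle k\lambda\rangle>0$, then $(\mathcal D)$ holds for all $n$ and $m$ with a single $\varepsilon$. This is the case for $\lambda=1/\sqrt2$. Below, $c$ and $C$ are positive constants depending only on $p_\pm$, $q_\pm$ and $\varepsilon$, which may change from line to line.

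If the rate of a centre is drawn from a law $\nu$, the joint law of its $m$ pairs $(\xi_i,\xi_i\delta_i)$ determines, and is determined by, the moments
\begin{equation}\label{eq:moments}
\theta^j\int q^{l+j\lambda}d\nu(q),\qquad l,j\geq0,\quad l+j\leq m.
\end{equation}
The next proposition measures how well they determine $\theta$.

\begin{proposition}\label{prop:moments}
Assume $(\mathcal D.1)$. Let $\theta,\widetilde\theta\in[p_-,p_+]$ and let $\nu,\widetilde\nu$ be laws on $[q_-,q_+]$. If the corresponding moments (\ref{eq:moments}) differ by at most $\Delta$, then
\[
|\theta-\widetilde\theta|\leq e^{Cm^2}\big(\Delta+m^{-m^2/2}\big).
\]
Conversely, there are two such pairs with $\Delta=0$ and $|\theta-\widetilde\theta|\geq e^{-Cm^2}m^{-m^2/2}$.
\end{proposition}

The error in the moments is only multiplied by $e^{Cm^2}$, which is $n^{o(1)}$ when $m^2\log m$ is of order $\log n$. This gives the exact exponent.

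\begin{theorem}\label{th:exponent}
Under $(\mathcal C)$ and $(\mathcal D.1)$,
\[
e^{-Cm^2}\leq\frac{\Risk}{n^{-1/2}+m^{-m^2/2}}\leq e^{Cm^2}.
\]
In particular, if $m^2/(2N)\to\gamma\in(0,\infty)$, then $\Risk=n^{-\min(\gamma,1)/2+o(1)}$.
\end{theorem}

\begin{corollary}\label{cor:beran}
Assume $(\mathcal C)$ and $(\mathcal D.1)$, with $m^2/(2N)\to\gamma\in(0,\infty)$ and $nb^{d_X}=n^{\gamma_0+o(1)}$ for some $\gamma_0\in(0,1)$.
\begin{itemize}
\item[(i)] If $\gamma>\gamma_0$, there is an estimator $\widehat\theta$ for which
\[
\sup_t|\check F_n(t|x)-\widehat F_n(t|x)|=o_\PP\big((nb^{d_X})^{-1/2}\big).
\]
\item[(ii)] If $\gamma<\gamma_0$, no estimator of (\ref{eq:KG}) has an error $O_\PP((nb^{d_X})^{-1/2})$ uniformly in $\theta,q_1,\dots,q_J$, even if $H$ is known.
\end{itemize}
\end{corollary}

The oracle property in Proposition 2.2 of \cite{EG} therefore extends to classes of dimension up to $(1+o(1))\,n/\sqrt{2\gamma_0N}$ in this model, and no further.

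\section{The Parametric Rate}\label{sec:rootn}

The best conceivable improvement of the rate in \cite{EG} is $n^{-1/2}$. Theorem \ref{th:exponent} might suggest that it is reached as soon as $m\gg\sqrt N$. Our main result shows that larger centres are needed.

\begin{theorem}\label{th:main}
Assume $(\mathcal C)$ and $(\mathcal D.1)$. Let $n$ be large enough and $\sqrt N\leq m\leq(\log n)^{3/4}$.
\begin{itemize}
\item[(i)] We have
\[
\Risk\geq\frac c{\sqrt n}\exp\left(c\,\frac{N^2}{m^3}\right).
\]
\item[(ii)] There is a constant $C_*$ such that, if $m^2\geq C_*N$ and $(\mathcal D.2)$ holds,
\[
\Risk\leq\frac C{\sqrt n}\exp\left(C\,\frac{N^2}{m^3}\right).
\]
\item[(iii)] Suppose that $\lambda$ is only known to satisfy $(\mathcal D)$, and that the empirical variance of $q_1,\dots,q_J$ is at least $v_0>0$. If $m^2\geq C_*N$, the bound in (ii) holds for the joint estimation of $(\theta,\lambda)$, with constants that also depend on $v_0$. The bound in (i) remains valid if $v_0$ is small enough.
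\end{itemize}
\end{theorem}

The upper restriction on $m$ is harmless, since large centres can be cut into smaller ones.

\begin{corollary}\label{cor:rootn}
Assume $(\mathcal C)$ with $\lambda$ badly approximable. For any sequence $m=m_n\geq2$,
\[
\Risk=O(n^{-1/2})\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\ m\left(\frac{\log\log n}{\log n}\right)^{2/3}>0.
\]
\end{corollary}

When $\sqrt N\ll m\ll N^{2/3}$, Proposition \ref{prop:moments} identifies $\theta$ up to an error smaller than any power of $1/n$, and yet $\sqrt n\,\Risk\to\infty$. A small identified set is thus not sufficient for the parametric rate.

\begin{remark}
The exponent $2/3$ has the following informal explanation. The mean of an estimating function is a polynomial of degree $m$ in $(q,r)$. If it is of order $n^{-1/2}$ on the arc (\ref{eq:curve}), it stays small while $q$ makes about $K=N/m$ turns around the origin of the complex plane. After $k$ turns, $q$ is unchanged and $\theta$ has been multiplied by $e^{2\pi\ii k\lambda}$. The mean therefore nearly vanishes at spurious values of $\theta$ spaced about $1/K$ apart. A statistic of $m$ patients resolves the scale $m^{-1/2}$, and finer oscillations of its mean require a large variance. The two scales meet when $N/m=\sqrt m$.
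\end{remark}

Some condition on $\lambda$ is needed for both bounds. If $\lambda=l/j$ is a fixed fraction, then $\theta^j=\sum_ar_a^j/\sum_aq_a^l$, so $m=j$ already gives the root-$n$ rate. In the other direction, very small departures from MAR require centres of logarithmic size.

\begin{proposition}\label{prop:nearMAR}
Assume $(\mathcal C)$ with $\lambda=1-n^{-1/3}$. If $n$ is large enough and $m\leq c\log n$, then $\Risk\geq n^{-1/3}e^{-Cm}$.
\end{proposition}

\section{Discussion and Perspectives}\label{sec:discussion}

In the model studied here, the fixed \textit{VC} dimension assumed in \cite{EG} for the missingness mechanism can be replaced by a dimension of order $n(\log\log n/\log n)^{2/3}$ while keeping the parametric rate, and this order cannot be increased. The variation between centres also makes the copula parameter estimable at the same rate. This answers, for one family and one design, the question of unknown copulas raised in \cite{EG}.

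The lower bounds apply to any larger model. The upper bounds use that the missingness rate is constant within a centre and that the survival law is common to all centres. The proofs rely on the power form of $D(p,\cdot)$, and we do not claim the exponent $2/3$ for the Gaussian copula. Finally, the estimators are designed to establish rates, and their constants have not been tuned for practical sample sizes.

\newpage
\appendix

\section{Supplementary material}

This appendix contains three auxiliary lemmas, followed by the proofs in the order of the statements.

Let $I=[\log q_-,\log q_+]$, let $\mu$ be the uniform law on $I$, and set $R_0=\max(1,|\log q_-|)$ and $\theta_0=(p_-+p_+)/2$. For an entire function $f$, write $\|f\|_R=\max_{|z|\leq R}|f(z)|$ and $\|f\|_\mu=\int|f|d\mu$. For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients.

A \textit{statistic} is a real function of the $m$ pairs $(\xi_i,\xi_i\delta_i)$ of one centre. Each pair takes three values, with probabilities $r$, $q-r$ and $1-q$, which are bounded away from zero under $(\mathcal C)$. The mean of a statistic is thus a polynomial $Q(q,r)$ of degree at most $m$. Conversely, $q^lr^j$ is estimated without bias by averaging, over all choices of $l+j$ distinct patients, the product of $l$ factors $\xi_i$ and $j$ factors $\xi_i\delta_i$. By linearity, each real polynomial $Q$ of degree at most $m$ is the mean of a statistic $U_Q$ with $|U_Q|\leq|Q|_1$.

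\begin{lemma}\label{lem:var}
Let $(q,r)$ be allowed by $(\mathcal C)$, and let $B(\rho)$ be the maximum of $|Q(q+z_1,r+z_2)|$ over complex $|z_1|,|z_2|\leq\rho$.
\begin{itemize}
\item[(a)] If $Q$ is the mean of a statistic $U$, then $B(\rho)\leq(\E U^2)^{1/2}e^{Cm\rho^2}$.
\item[(b)] We have $\mathrm{Var}(U_Q)\leq\sum_{k=1}^{\deg Q}4^{-k}B\big(4\sqrt{k/m}\big)^2$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:var}}.\\
(a) We have $Q(q+z_1,r+z_2)=\E[U\prod_i(1+\zeta_i)]$, where $\zeta_i$ is the relative change in the probability of the value taken by the $i$-th pair. The $\zeta_i$ are independent and centred, with $\E|\zeta_i|^2\leq C\rho^2$. The Cauchy--Schwarz inequality gives the claim.

(b) Write $Q((q,r)+z)=\sum_kQ_k(z,\dots,z)$ with $Q_k$ symmetric and $k$-linear, and let $V_i=(\xi_i-q,\xi_i\delta_i-r)$. Hoeffding's decomposition \cite{Hoeffding} reads
\[
U_Q=\sum_k\binom mk^{-1}\sum_{i_1<\dots<i_k}Q_k(V_{i_1},\dots,V_{i_k}),
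\]
and its terms are orthogonal. The coordinates of $V_i$ lie in $[-1,1]$, so Cauchy's estimates give $|Q_k(V_1,\dots,V_k)|\leq(k+1)B(\rho)\rho^{-k}$. We conclude with $k+1\leq2^k$, $\binom mk\geq(m/k)^k$ and $\rho=4\sqrt{k/m}$.\hfill$\Box$

\begin{lemma}\label{lem:interp}
Let $f$ be entire, $k\geq1$ an integer and $S\geq2R>0$.
\begin{itemize}
\item[(a)] The Lagrange interpolant $f_k$ of $f$ at $k$ distinct points of $\{|z|\leq R\}$ satisfies $\|f-f_k\|_R\leq2(4R/S)^k\|f\|_S$.
\item[(b)] If $R\geq R_0$, then $\|f\|_R\leq(CR)^k\|f\|_\mu+2(4R/S)^k\|f\|_S$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:interp}}.\\
(a) Let $\omega$ be the monic polynomial of degree $k$ vanishing at the nodes. Then
\[
f(z)-f_k(z)=\frac1{2\pi\ii}\oint_{|\zeta|=S}\frac{\omega(z)f(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta,
\]
with $|\omega(z)|\leq(2R)^k$, $|\omega(\zeta)|\geq(S/2)^k$ and $|\zeta-z|\geq S/2$.

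(b) The closed set $\{u\in I:|f(u)|\leq2\|f\|_\mu\}$ has length at least $|I|/2$. Choosing points from left to right, we find $k$ nodes in it with consecutive gaps at least $|I|/(2k)$. On $\{|z|\leq R\}$, the $i$-th Lagrange basis polynomial is bounded by $(4Rk/|I|)^{k-1}/((i-1)!(k-i)!)$. These bounds sum to at most $(CR)^k$, and we apply (a).\hfill$\Box$

\begin{lemma}\label{lem:nodes}
Assume $(\mathcal D.1)$. Let $\mathcal S$ be a union of rows with distinct indices $j\in\{0,\dots,m\}$, where row $j$ consists of $n_j\geq1$ consecutive points of $j\lambda+\mathbb Z$. Then, for every $s\in\mathcal S$,
\[
\prod_{s'\in\mathcal S\setminus\{s\}}|s-s'|\geq\prod_j\frac\varepsilon{m^2}\,\frac{(n_j-1)!}{2^{n_j-1}}.
\]
For $\mathcal S_k=\{l+j\lambda:l,j\geq0,\ l+j\leq k\}$ with $k\in\{m-1,m\}$, the right-hand side is at least $e^{-Cm^2}m^{m^2/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:nodes}}.\\
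In each row, the point nearest to $s$ is either $s$ itself or at distance at least $\varepsilon m^{-2}$. The $(i+1)$-th nearest is at distance at least $i/2$. The last assertion follows from $\sum_{i\leq k}\log i!=\frac12m^2\log m+O(m^2)$.\hfill$\Box$\\

\noindent\textbf{Proof of Lemma \ref{lem:plugin}}.\\
In both cases, the plug-in indicators are the oracle indicators multiplied by a common factor $\varrho$. Since $n^{-1}\sum_j\xi_j\delta_j=\theta J^{-1}\sum_aq_a^\lambda+O_\PP(n^{-1/2})$, we have $\varrho=\widehat\theta/\theta+O_\PP(n^{-1/2})$. Moreover $1-\check F_n=(1-\widehat F_n)^\varrho$, and $|s^\varrho-s|\leq|\varrho-1|/\min(1,\varrho)$ for $s\in[0,1]$.\hfill$\Box$\\

\noindent\textbf{Proof of Proposition \ref{prop:moments}}.\\
\textbf{Step 1} : We prove the upper bound. Let $M(s)=\int q^sd\nu(q)$, define $\widetilde M$ likewise, and set
\begin{align*}
E_1(s)&=M(s+1)\widetilde M(s)-M(s)\widetilde M(s+1),\\
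E_2(s)&=\theta M(s+\lambda)\widetilde M(s)-\widetilde\theta M(s)\widetilde M(s+\lambda).
\end{align*}
Denote the moments (\ref{eq:moments}) by $a_{l,j}$ and $\widetilde a_{l,j}$. They lie in $[0,1]$. At $s=l+j\lambda\in\mathcal S_{m-1}$,
\begin{align*}
(\theta\widetilde\theta)^jE_1(s)&=a_{l+1,j}\widetilde a_{l,j}-a_{l,j}\widetilde a_{l+1,j},\\
(\theta\widetilde\theta)^jE_2(s)&=a_{l,j+1}\widetilde a_{l,j}-a_{l,j}\widetilde a_{l,j+1}.
\end{align*}
Hence $|E_1|,|E_2|\leq2\Delta p_-^{-2m}$ on $\mathcal S_{m-1}$.

Interpolate $E_1$ and $E_2$ at these $k=m(m+1)/2$ nodes, which lie in $[0,m]$. By Lemma \ref{lem:nodes}, the basis polynomials are bounded on $[0,1]$ by $m^ke^{Cm^2}m^{-m^2/2}\leq e^{C'm^2}$. The $k$-th derivatives of $E_1$ and $E_2$ are bounded by $C^k$ on $[0,\infty)$, so the remainder is at most $(Cm)^k/k!\leq e^{C'm^2}m^{-m^2/2}$. Thus, on $[0,1]$,
\[
|E_1|,|E_2|\leq\eta:=e^{Cm^2}(\Delta+m^{-m^2/2}).
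\]
Let $\varphi=\log(M/\widetilde M)$. Since $M,\widetilde M\geq q_-^2$ on $[0,2]$, we obtain for $s\in[0,1]$
\[
|\varphi(s+1)-\varphi(s)|\leq C\eta,\qquad|\varphi(s+\lambda)-\varphi(s)+\log(\theta/\widetilde\theta)|\leq C\eta.
\]
The identity
\[
\int_0^1[\varphi(s+\lambda)-\varphi(s)]\,ds=\int_0^\lambda[\varphi(s+1)-\varphi(s)]\,ds
\]
now gives $|\log(\theta/\widetilde\theta)|\leq C\eta$.\\

\noindent\textbf{Step 2} : We prove the converse. For a polynomial $Q$ of degree at most $m$, write
\begin{equation}\label{eq:f}
f(u,w)=Q(e^u,\theta_0e^{\lambda u+w})=\sum_{s=l+j\lambda\in\mathcal S_m}c_se^{su+jw},\qquad f_0=f(\cdot,0).
\end{equation}
Let $k=|\mathcal S_m|$ and $\partial=d/du$. As in \cite{CP}, the bound $|f_0^{(i)}(0)|\leq k^i\|f_0\|_{R_0}$ for $i\leq k$ gives
\[
|c_s|\prod_{s'\neq s}|s-s'|=\Big|\Big(\prod_{s'\neq s}(\partial-s')\Big)f_0(0)\Big|\leq(k+m)^k\|f_0\|_{R_0}.
\]
By Lemma \ref{lem:nodes}, $\sum|c_s|\leq e^{Cm^2}m^{m^2/2}\|f_0\|_{R_0}$. Apply Lemma \ref{lem:interp}(b) with $R=R_0$, $S=4R_0m$ and $k_0m^2$ nodes. Its last term is at most $2m^{-k_0m^2}e^{4R_0m^2}\sum|c_s|$, which can be absorbed if $k_0$ is a large constant. Hence
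\[
\sum|c_s|\leq e^{Cm^2}m^{m^2/2}\|f_0\|_\mu.
\]
For $t=e^{-C'm^2}m^{-m^2/2}$ with $C'$ large, we have $\theta_0e^t\leq p_+$ and
\[
\Big|\int[f(u,t)-f(u,0)]\,d\mu(u)\Big|\leq2mt\sum|c_s|\leq\|f_0\|_\mu.
\]
By the Hahn--Banach theorem, there is a function $g$ with $|g|\leq1$ such that $\int f(u,t)d\mu=\int f_0(1+g)d\mu$ for every $Q$. Taking $Q=1$ shows that $(1+g)\mu$ is a probability law. The pairs $(\theta_0e^t,\mu)$ and $(\theta_0,(1+g)\mu)$, with $q=e^u$, have the same moments.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{th:exponent}}.\\
Let $\nu$ be the empirical law of the $q_a$. The average of $U_{q^lr^j}$ over the centres estimates (\ref{eq:moments}) without bias and with variance at most $1/J$. Choose $(\widehat\theta,\widehat\nu)$ whose moments are closest to these estimates in the maximum norm. The expected distance between its moments and the true ones is at most $Cm^2J^{-1/2}$. Proposition \ref{prop:moments} gives the upper bound.

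For the lower bound, take $p$ constant and fix the law of $(T,X)$, which then carries no information. Draw the $q_a$ independently from the laws in the second part of Proposition \ref{prop:moments}. The data have the same distribution under $\theta$ and $\widetilde\theta$, so $\Risk\geq|\theta-\widetilde\theta|/2$. Le Cam's two-point bound with known $q_a$ also gives
\begin{equation}\label{eq:trivial}
\Risk\geq cn^{-1/2}.
\end{equation}
Finally, $m^2\sim2\gamma N$ implies $m^2\log m\sim\gamma\log n$ and $m^2=o(\log n)$.\hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor:beran}}.\\
Part (i) follows from Lemma \ref{lem:plugin} and Theorem \ref{th:exponent}. For (ii), the two indistinguishable mixtures above give values of (\ref{eq:KG}) at distance $n^{-\gamma/2+o(1)}$. Under one of them, and hence for some fixed $q_1,\dots,q_J$, any estimator errs by at least half this distance with probability at least $1/2$.\hfill$\Box$\\

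\noindent\textbf{Proof of Theorem \ref{th:main}}.\\
Throughout, $m\to\infty$ and $e^{Cm}=n^{o(1)}$ as $n\to\infty$. Steps 1.1 to 1.3 prove the lower bounds, and Steps 2.1 to 2.5 the upper bounds.\\

\noindent\textbf{Step 1.1} : We first bound the mean of a statistic on a large complex disc. Set
\[
K=\lfloor c_1N/m\rfloor,\qquad h=\lfloor c_2K^2/m\rfloor,
\]
where $c_1,c_2\in(0,1)$ are small constants chosen below. By (\ref{eq:trivial}), we may suppose that $N^2/m^3$ exceeds a large constant. Then $2\leq h\leq K\leq m$ and $h\geq cN^2/m^3$.

Let $U$ be a statistic with mean $Q$, and define $f$ and $f_0$ by (\ref{eq:f}). Let $\sigma(u)^2$ be the second moment of $U$ when $\theta=\theta_0$ and $q=e^u$. Let $\PP_0$ be the law of the $m$ pairs of a centre when $\theta=\theta_0$ and $u\sim\mu$, and set $\|U\|^2=\E_0U^2=\int\sigma^2d\mu$.

Every outcome has probability at least $C^{-m}$, so $\max|U|\leq C^m\|U\|$. Also, $\|f_0\|_S\leq(5e^S)^m\max|U|$. Apply Lemma \ref{lem:interp}(b) with $R=R_0+2\pi K$, $S=8R$ and $k$ a large constant multiple of $mK$. This gives
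\begin{equation}\label{eq:eta}
\|f_0\|_R\leq e^{CmK\log K}\|f_0\|_\mu+e^{-mK}\|U\|,
\end{equation}
with $C$ independent of $c_1$. Since $mK\log K\leq c_1\log n$, we can choose $c_1$ so that the first coefficient is at most $n^{1/8}$.\\

\noindent\textbf{Step 1.2} : We next bound the derivative in $w$. The function $f$ has period $2\pi\ii$ in $w$, and
\[
f(u,2\pi\ii k\lambda)=f_0(u+2\pi\ii k),\qquad k\in\mathbb Z.
\]
By averaging, some arc of length $h/K$ in $\mathbb R/\mathbb Z$ contains $h$ of the points $k\lambda$, $0\leq k<K$. Subtract one of these $h$ points from all of them and multiply by $2\pi\ii$. We obtain $w_1,\dots,w_h$ such that, for $i\neq i'$ and $u\in I$,
\[
|w_i|\leq\rho:=2\pi h/K,\qquad|w_i-w_{i'}|\geq\varepsilon m^{-2},\qquad|f(u,w_i)|\leq\|f_0\|_R.
\]
We have $\rho\leq2\pi c_2$ and $m\rho^2\leq4\pi^2c_2h$. If $8\rho\leq1$, Lemma \ref{lem:var}(a) bounds $|f(u,w)|$ by $\sigma(u)e^{Cc_2h}$ on $|w|\leq8\rho$. For $c_2$ small, Lemma \ref{lem:interp}(a) at the nodes $w_i$ therefore gives
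\[
\max_{|w|\leq\rho}|f(u,w)|\leq h(m^2/\varepsilon)^h\|f_0\|_R+2e^{-h/2}\sigma(u).
\]
Moreover, $1/\rho\leq C\sqrt m$ because $K^2\leq2mh/c_2$. The factor $h(m^2/\varepsilon)^h\leq e^{CK\log m}$ is $n^{o(1)}$, and it is at most $e^{mK-h/2}$ for $n$ large. Cauchy's estimate and (\ref{eq:eta}) yield
\begin{equation}\label{eq:dual}
\Big|\int\partial_wf(u,0)\,d\mu(u)\Big|\leq\alpha\|U\|+n^{1/4}\|f_0\|_\mu,\qquad\alpha:=C\sqrt m\,e^{-h/2}.
\end{equation}

\noindent\textbf{Step 1.3} : We now construct two hypotheses. Apply the Hahn--Banach theorem to (\ref{eq:dual}) on the subspace of pairs $(U,f_0)$ in $L^2(\PP_0)\times L^1(\mu)$. There are a statistic $V$ and a function $g$, with $\|V\|\leq\alpha$ and $|g|\leq n^{1/4}$, such that
\[
\int\partial_wf(u,0)\,d\mu(u)=\E_0[UV]+\int f_0g\,d\mu\quad\text{for every }U.
\]
Taking $U=1$ gives $\E_0V+\int g\,d\mu=0$. The identity is thus preserved if we centre both $V$ and $g$. After doing so, $\|V\|\leq\alpha$, $|g|\leq2n^{1/4}$ and $\int g\,d\mu=0$.

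Let $t=1/(4\alpha\sqrt J)$. It is a constant multiple of $n^{-1/2}e^{h/2}=n^{-1/2+o(1)}$, so $1+tg\geq1/2$ for $n$ large. Let $\PP_1$ and $\PP_2$ be the laws of a centre under $(\theta_0e^t,\mu)$ and $(\theta_0,(1+tg)\mu)$. By Lemma \ref{lem:var}(a), $|f(u,w)|\leq C\sigma(u)$ on $|w|\leq m^{-1/2}$. Hence
\[
|f(u,t)-f(u,0)-t\,\partial_wf(u,0)|\leq Cmt^2\sigma(u),
\]
and, for every $U$ and $n$ large,
\[
|\E_1U-\E_2U|\leq(t\alpha+Cmt^2)\|U\|\leq\frac{\|U\|}{2\sqrt J}.
\]
As $\PP_2\geq\PP_0/2$, this implies $\chi^2(\PP_1,\PP_2)\leq1/(2J)$. The $J$-fold products have $\chi^2$-divergence at most $e^{1/2}-1$, and so total variation distance at most $1/2$. Under one of the two hypotheses, any estimator errs by at least $\theta_0t/2$ with probability at least $1/4$. This proves (i).

Both mixing laws are at least $\mu/2$. If $v_0$ is small, the empirical variance of the $q_a$ thus exceeds $v_0$ with probability tending to one under both hypotheses. This proves the last assertion of (iii).\\

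\noindent\textbf{Step 2.1} : We turn to the upper bounds, and begin with a trigonometric polynomial that vanishes at the points $2\pi\ii k\lambda$. Set
\[
d=\lfloor c_0m\rfloor,\qquad K=\lceil C_0K_*\rceil,\qquad A=d/K.
\]
The constants are chosen in the following order. First $c_0$ is small, depending only on $p_-$ and $q_-$ (Step 2.4). Then $C_0$ is large (Step 2.3). Finally $C_*$ is large, which makes $K_*/m$ as small as needed. In particular, $2K\leq m$.

By $(\mathcal D.2)$, the points $k\lambda$, $|k|\leq K$, are $\tau$-separated modulo 1, with $\tau=\varepsilon K_*/(2K+K_*)^2$. Let $L_0=\lceil2/\tau\rceil$ and $L=2L_0$. Then $K\leq L\leq CK_*$, and $L\leq d$ if $C_*$ is large. The Fej\'er kernel
\[
\phi(w)=L_0^{-2}\sum_{|j|<L_0}(L_0-|j|)e^{jw}
\]
satisfies $\phi(0)=1$ and $0\leq\phi(2\pi\ii t)\leq(2L_0\langle t\rangle)^{-2}$ for real $t$. In the symmetric matrix $(\phi(2\pi\ii(k-k')\lambda))_{|k|,|k'|\leq K}$, the off-diagonal entries of each row sum to at most $2\sum_{i\geq1}(4i)^{-2}<1/2$. Inverting it, we find real numbers $a_k=a_{-k}$ with $\sum|a_k|\leq2$ such that
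\[
\kappa_0(w)=\sum_{|k|\leq K}a_k\phi(w-2\pi\ii k\lambda)
\]
equals 1 at 0 and vanishes at $2\pi\ii k\lambda$ for $0<|k|\leq K$. Define
\[
\kappa(w)=\kappa_0(w)^2\sinh w=\sum_{|j|\leq L}b_je^{jw}.
\]
The $b_j$ are real and $\sum|b_j|\leq4$. The function $\kappa$ and its derivative vanish at $2\pi\ii k\lambda$ for $0<|k|\leq K$, and
\begin{equation}\label{eq:kappa}
\kappa(0)=0,\qquad\kappa'(0)=1,\qquad|\kappa(w)|\leq4\min(1,|w|)\,e^{L|\mathrm{Re}\,w|}.
\end{equation}

\noindent\textbf{Step 2.2} : We build an approximate equation of the curve. With $s=l+j\lambda$, Poisson summation in $l$ gives
\begin{equation}\label{eq:poisson}
\frac1{\sqrt{2\pi A}}\sum_{|j|\leq L}\sum_{l\in\mathbb Z}b_je^{-s^2/(2A)}e^{su+jw}
=\sum_{k\in\mathbb Z}e^{A(u+2\pi\ii k)^2/2}\kappa(w-2\pi\ii k\lambda).
\end{equation}
Let $\Psi_0(u,w)$ be the left-hand side restricted to $|s|\leq d$, and let $\Gamma(u,w)$ be the right-hand side restricted to $|k|\leq K$. Suppose $|u|\leq K/4$. For $|s|>d$, we have $-s^2/(2A)+|su|\leq-|s|K/4$. For $|k|>K$, we have $\mathrm{Re}(u+2\pi\ii k)^2\leq-35k^2$. Since $A\geq1$ and $AK^2=dK$,
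\begin{equation}\label{eq:trunc}
|\Psi_0(u,w)-\Gamma(u,w)|\leq Ce^{-dK/4+L|w|},\qquad|u|\leq K/4.
\end{equation}
By Step 2.1, $\Gamma(u,0)=0$ and $\partial_w\Gamma(u,0)=e^{Au^2/2}$.\\

\noindent\textbf{Step 2.3} : A small correction gains a factor $\log K$ in the exponent on $I$. Let $K_1=\lfloor K/40\rfloor$. Let $\mathcal S$ consist of the points of $[0,d)$ that belong to $j\lambda+\mathbb Z$ for some $0\leq j<K_1$, so that $|\mathcal S|=dK_1$. For $n$ large, Lemma \ref{lem:nodes} gives $\prod_{s'\neq s}|s-s'|\geq(d/6)^{dK_1}$.

Let $\psi=\Psi_0(\cdot,0)$, let $\ell_s$ be the Lagrange basis polynomials of $\mathcal S$, and set $c_s=(\ell_s(\partial)\psi)(0)$. Then $\sum_sc_ss^i=\psi^{(i)}(0)$ for $0\leq i<dK_1$. For such $i$, (\ref{eq:trunc}) and Cauchy's estimate on $|u|=K_1$ give $|\psi^{(i)}(0)|\leq Cd^ie^{-dK/4}$. Hence $|c_s|\leq C\,12^{dK_1}e^{-dK/4}$. Define
\[
\Psi(u,w)=\Psi_0(u,w)-\sum_{s=l+j\lambda\in\mathcal S}c_se^{su+jw}.
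\]
Since $dK_1(12e)^{dK_1}\leq e^{5dK_1}\leq e^{dK/8}$, we have
\begin{equation}\label{eq:corrected}
|\Psi(u,w)-\Gamma(u,w)|\leq Ce^{-dK/8+L|w|},\qquad|u|\leq K_1.
\end{equation}
The function $\Psi(\cdot,0)$ vanishes to order $dK_1$ at the origin and is bounded by 1 on $|u|\leq K_1$. Now $mK_*\geq N$ and $K_*\geq N^{1/3}$. By Schwarz's lemma, if $C_0$ is large,
\begin{equation}\label{eq:bias}
\sup_{u\in I}|\Psi(u,0)|\leq(R_0/K_1)^{dK_1}\leq1/n.
\end{equation}

\noindent\textbf{Step 2.4} : We turn $\Psi$ into an estimating function. Let $\theta'\in[p_-,p_+]$, let $\lambda'$ satisfy $(\mathcal D)$, and construct $\Psi$ with $\lambda'$ in place of $\lambda$. On the complex bidisc
\[
\Omega=\{(q,r):|q-1|,|r-1|\leq1-p_-q_-/2\},
\]
set $u=\log q$ and $w=\log(r/\theta')-\lambda'u$, with principal logarithms. Then $e^{su+jw}=q^l(r/\theta')^j$, and the terms of $\Psi$ have $|l|\leq2d$ and $|j|\leq d$. Thus $q^{2d}r^d\Psi$ is a real polynomial of degree at most $6d$, whose norm $|\cdot|_1$ is at most $C^d$.

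Since $A\leq d$, the function $q^{-2d}r^{-d}e^{-Au^2/2}$ is holomorphic, with modulus between $C^{-d}$ and $C^d$, on a fixed bidisc slightly larger than $\Omega$. Its Taylor polynomial at $(1,1)$ of degree $C_1d$ approximates it on $\Omega$ with relative error at most $e^{-d}$, for an integer $C_1$ depending only on $p_-$ and $q_-$. The product $Q$ of these two polynomials has degree at most $(C_1+6)d$, and
\begin{equation}\label{eq:Q}
|Q|_1\leq C^d,\qquad Q(q,r)=(1+O(e^{-d}))\,e^{-Au^2/2}\Psi(u,w)\quad\text{on }\Omega.
\end{equation}
Choose $c_0$ so that $4\sqrt{((C_1+6)d+1)/m}\leq p_-q_-/2$. Then $U_Q$ and $U_{qQ}$ are defined, and all the bidiscs in Lemma \ref{lem:var}(b) lie in $\Omega$.

On $\Omega$, we have $|u|\leq C$ and $|\mathrm{Im}\,u|\leq\pi/2$, so that $|e^{A(u+2\pi\ii k)^2/2-Au^2/2}|\leq e^{-Ak^2}$. By (\ref{eq:kappa}) and (\ref{eq:corrected}), for these $u$ and every $w\in\mathbb C$,
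\begin{equation}\label{eq:growth}
|e^{-Au^2/2}\Psi(u,w)|\leq C(|w|+e^{-A})e^{L|w|}.
\end{equation}

Consider a centre whose mean $(q,r)$ gives $|w|\leq Cm^{-3}$. We expand $e^{-Au^2/2}\Psi(u,w)$ at $w=0$. The constant term is at most $1/n$ in absolute value by (\ref{eq:bias}). The derivative is $1+O(Le^{-d})$, by (\ref{eq:corrected}) and Cauchy's estimate on $|w|=1/L$. The remainder is $O(L^2w^2)$ by (\ref{eq:growth}). As $L\leq m$, (\ref{eq:Q}) gives
\begin{equation}\label{eq:mean}
\E U_Q=w+O(|w|/m+1/n).
\end{equation}
By Lemma \ref{lem:var}(b) and (\ref{eq:growth}), the variances of $U_Q$ and $U_{qQ}$ are at most
\[
C\sum_{k\geq1}4^{-k}\Big(\frac km+e^{-2A}\Big)e^{CL\sqrt{k/m}}\leq C\Big(\frac1m+e^{-2A}\Big)e^{C'L^2/m},
\]
where we used $CL\sqrt{k/m}\leq k/2+C'L^2/m$. If $K\leq m^{3/4}$, then $e^{-2A}\leq C/m$. Otherwise $m\leq e^{L^2/m}$. In both cases,
\begin{equation}\label{eq:variance}
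\mathrm{Var}(U_Q)+\mathrm{Var}(U_{qQ})\leq m^{-1}e^{2C_2K_*^2/m}
\end{equation}
for a constant $C_2$, because $L\leq CK_*$ and $K_*^2/m\geq1$.\\

\noindent\textbf{Step 2.5} : We finally define the estimator, treating (ii) and (iii) together. Let $\beta=(\log\theta,\lambda)^\top$ and $\mathcal B=[\log p_-,\log p_+]\times\Lambda$, where $\Lambda=\{\lambda\}$ in (ii) and $\Lambda$ is the set defined by $(\mathcal D)$ in (iii). By (\ref{eq:curve}),
\begin{equation}\label{eq:linear}
\frac1J\sum_a(1,q_a)^\top\log r_a=\Sigma\beta,\qquad\Sigma:=\frac1J\sum_a(1,q_a)^\top(1,\log q_a).
\end{equation}
We have $|\Sigma(\beta-\beta')|\geq c|\beta-\beta'|$ for $\beta'\in\mathcal B$. In (ii), this follows from the first coordinate. In (iii), $\det\Sigma$ is the empirical covariance of $q_a$ and $\log q_a$, which is at least $v_0$.

To obtain a pilot estimator, replace the logarithms in (\ref{eq:linear}) by their Taylor polynomials of degree $m-1$ at 1, and estimate these without bias. The approximation error is at most $Ce^{-cm}$ and the variances are at most $C^m/J$. Solving the resulting system, or only its first equation in (ii), gives $\widetilde\beta$. By Chebyshev's inequality,
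\[
\PP(|\widetilde\beta-\beta|>m^{-3})\leq n^{-1+o(1)}.
\]

Let $e_n=n^{-1/2}e^{C_2K_*^2/m}=n^{-1/2+o(1)}$, and let $\mathcal G$ be a maximal $e_n$-separated subset of $\mathcal B$. For $\beta'\in\mathcal G$, let $Z(\beta')$ be the average over the centres of $(U_Q,U_{qQ})^\top$, with $Q$ built from $\beta'$. In centre $a$, we have $w=(1,\log q_a)(\beta-\beta')$. If $|\beta'-\beta|\leq3m^{-3}$, then (\ref{eq:mean}) gives
\[
\E Z(\beta')=\Sigma(\beta-\beta')+O(|\beta-\beta'|/m+1/n).
\]
The centres are independent and the summands are bounded by $C^d$. By (\ref{eq:variance}),
\[
\E|Z(\beta')-\E Z(\beta')|^4\leq C\big(e_n^4+C^{2d}J^{-2}e_n^2\big)\leq Ce_n^4.
\]

Let $\widehat\beta$ minimize $|Z|$ over the points of $\mathcal G$ within $2m^{-3}$ of $\widetilde\beta$, or be any point of $\mathcal B$ if there are none. Fix $\beta_0\in\mathcal G$ with $|\beta_0-\beta|\leq e_n$. When $|\widetilde\beta-\beta|\leq m^{-3}$, the point $\beta_0$ takes part in the minimization. If also $|\widehat\beta-\beta|>te_n$, with $t$ above a large constant, one of the following must occur:
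\begin{itemize}
\item $|Z(\beta_0)-\E Z(\beta_0)|\geq cte_n$;
\item $|Z(\beta')-\E Z(\beta')|\geq c|\beta'-\beta|$ for some $\beta'\in\mathcal G$ with $te_n<|\beta'-\beta|\leq3m^{-3}$.
\end{itemize}
At most $Cs^2$ points of $\mathcal G$ lie within $se_n$ of $\beta$, for $s\geq1$. Markov's inequality and a sum over dyadic annuli bound the probability of these events by $Ct^{-2}$. Integrating in $t$ gives
\[
\E|\widehat\beta-\beta|\leq Ce_n+n^{-1+o(1)}\leq Ce_n.
\]
Since $K_*^2/m=\max(1,N^2/m^3)$, this proves the upper bounds.\hfill$\Box$\\

\noindent\textbf{Proof of Corollary \ref{cor:rootn}}.\\
If $m\geq cN^{2/3}$, cut each centre into groups of size $\lfloor cN^{2/3}\rfloor$. This discards at most half of the patients, and Theorem \ref{th:main}(ii) gives the root-$n$ rate. Conversely, consider a subsequence along which $m/N^{2/3}\to0$. Where $m\geq\sqrt N$, Theorem \ref{th:main}(i) gives $\sqrt n\,\Risk\to\infty$. Where $m<\sqrt N$, Theorem \ref{th:exponent} gives $\Risk\geq n^{-1/4-o(1)}$.\hfill$\Box$\\

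\noindent\textbf{Proof of Proposition \ref{prop:nearMAR}}.\\
Let $f(u)=\sum_{k=0}^m(a_k+b_ku)e^{ku}$. Then $f(u+2\pi\ii)-f(u)=2\pi\ii\sum_kb_ke^{ku}$. Taking Fourier coefficients on $[-\pi\ii,\pi\ii]$, first for the $b_k$ and then for the $a_k$, gives $\sum(|a_k|+|b_k|)\leq Cm\|f\|_R$ with $R=R_0+3\pi$. Lemma \ref{lem:interp}(b), with $S=8R$ and a large constant multiple of $m$ nodes, then yields
\[
\sum(|a_k|+|b_k|)\leq e^{Cm}\|f\|_\mu.
\]
By the Hahn--Banach theorem, for $\tau=e^{-Cm}$ there is a function $g$ with $|g|\leq1$ such that
\[
\int e^{ku}g\,d\mu=0,\qquad\int ue^{ku}g\,d\mu=-\tau\int e^{ku}d\mu,\qquad k=0,\dots,m.
\]
Let $\eta=n^{-1/3}$. Under both $(\theta_0e^{\eta\tau},\mu)$ and $(\theta_0,(1+g)\mu)$, the moment (\ref{eq:moments}) equals
\[
\theta_0^j\int e^{(l+j)u}(1+j\eta\tau-j\eta u)\,d\mu(u)+O(m^2\eta^2).
\]
The two laws of a centre therefore have $\chi^2$-divergence at most $C^m\eta^4$. This is $o(1/J)$ when $m\leq c\log n$ with $c$ small. Le Cam's bound gives $\Risk\geq c\eta\tau$, which proves the claim after enlarging $C$.\hfill$\Box$

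\end{document}
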